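\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\DeclareMathOperator{\tr}{tr}
\newcommand{\dt}{\Delta t}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Solution of the Discrete-Time Exploratory Benchmarked Investment Game under a Sharp Exploration Bound}
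\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the backward recursions and saddle point that Lleo and Runggaldier obtained for the stochastic game arising in discrete-time benchmarked investment with exploration. As they do, we assume positive risk sensitivity and a nonsingular asset covariance. Completing two squares turns the Hamiltonian into an identity that displays the value and the controls at once. The identity also corrects the hypothesis of their theorem. Their curvature condition always holds, but their bound on the exploration covariance is too weak: the inf--sup value can be infinite under it. We prove their conclusion under a bound that is necessary and sufficient, and thus in every case in which it is true. For the sup--inf value, the recursions hold with no bound on exploration. The same portfolio is optimal for the policy-averaged risk-sensitive criterion, whose value requires an explicit additional constant.
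\end{abstract}

\noindent\textbf{keywords}: risk-sensitive control, stochastic games, completion of squares, Riccati recursion, exploratory controls, portfolio optimization.

\noindent\textbf{MSC classes}: 91A15; 91G10; 93E20.

\section{Introduction}

This paper simplifies the proof of the main result of \citet{LR26}, their Theorem 3.11, and determines exactly when that result holds. We refer to their paper as LR. In their model, an investor rebalances at discrete dates, tries to outperform a benchmark, and explores by adding Gaussian noise to her portfolio. Guided by the free energy--entropy duality of \citet{DMR96}, LR pass to a game in which Nature shifts the means of the market noise and of the exploration noise at an entropy cost. Their theorem says that the value of this game is quadratic in the factors, gives recursions for its coefficients, and identifies an affine saddle point.

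The proof in LR rests on a lemma and three propositions. It argues for a minimax equality, solves coupled first-order conditions, substitutes the solution into the Hamiltonian, and collects the terms of the resulting expansion. We replace these steps with one identity. The portfolio does not move the factors, so all its occurrences fit into a single square. Apart from the exploration penalty, what remains is a concave quadratic function of the factors and of Nature's market shift. A second square then gives the recursions in the form that LR state.

Our technique has classical roots. Completion of squares is standard for linear-quadratic games \citep{BB95}. Eliminating the portfolio pointwise is familiar from continuous-time investment models \citep{FS02}, and LR also begin their first-order conditions with the portfolio. The closest short argument we know is Theorem 2 of \citet{Jang26}. It concerns a deterministic regulator game with two adversarial inputs, whose running cost has no cross term between the control and the state disturbance, so it does not cover the present game. Jang eliminates the two adversarial inputs and then the control, under two feasibility conditions, and takes the sign of the Riccati matrices from classical theory. Here, that order would produce nested inverses, which would still have to be converted into the form in LR. Our derivation of the recursions inverts one matrix per date, needs no feasibility condition, and yields the sign directly.

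The identity has three consequences.

First, it solves the game in about a page (Lemma \ref{lem:squares} and Theorem \ref{thm:main}), using no outside result. We assume throughout that the risk sensitivity is positive and the asset covariance is nonsingular. The Riccati matrices are then negative semidefinite, so the curvature condition assumed in LR is automatic. The corresponding sign property in continuous time appears in \citet[Theorem 2.8]{LR26b}.

Second, it gives the exact bound on exploration. \emph{With its printed hypothesis, the theorem in LR is false for the inf--sup value that they define}; see Example \ref{ex:counter}. That hypothesis makes the Hamiltonian concave in each of Nature's two controls separately, whereas a saddle point needs joint concavity. We prove that the conclusion holds if and only if the bound \eqref{eq:sharp} does. The strict form of this bound already occurs in the proof of Proposition 3.9 of LR, as part of a set of conditions that they describe as equivalent to their hypothesis. Analogous strict conditions for other games are Assumption 3.2 of \citet{LR25} and condition (10) of \citet{Jang26}. Under the printed hypothesis alone, we show that the recursions give the sup--inf value and that each of the three controls is optimal against the other two.

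Finally, it evaluates the policy-averaged risk-sensitive criterion by one Gaussian integral (Proposition \ref{prop:criterion}). This confirms that the portfolio found in LR is optimal for that criterion, whatever the exploration covariance, and corrects a constant in their Corollary 3.12.

\section{Setting Up the Benchmarked Investment Game}

We write $|z|_Q^2:=z'Qz$ and order symmetric matrices as quadratic forms.

\subsection{Market and Exploration}

Fix a number of periods $K\ge1$, a step $\dt>0$ and a risk sensitivity $\theta>0$. On a filtered probability space $(\Omega,\cF,(\cF_k)_{k=0}^K,\mathbb P)$, the Brownian increment $w_k\sim N(0,\dt I_d)$ and the exploration shock $v_k\sim N(0,\Psi_k)$ are $\cF_{k+1}$-measurable, and $w_k$, $v_k$, $\cF_k$ are independent. The $m\times m$ matrices $\Psi_k>0$ are deterministic. The factors start at a given $X_0\in\mathbb R^n$ and follow
\[
X_{k+1}=b\dt+\tilde BX_k+\Lambda w_k .
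\]
During period $k$, the returns of the $m$ assets have drift $a+AX_k$ and volatility $\Sigma\in\mathbb R^{m\times d}$. The benchmark return has drift $c+CX_k$, with $C$ a row vector, and volatility $\Xi'$, with $\Xi\in\mathbb R^d$. The investor holds $h_k+v_k$, where $h_k$ is her baseline portfolio. We omit the bars that LR place on the controls.

\begin{assumption}\label{as:S}
$S:=\Sigma\Sigma'>0$.
\end{assumption}

\subsection{The Penalized Stochastic Game}

The investor chooses $h_k\in\mathbb R^m$ and Nature chooses $(\gamma_k,\eta_k)\in\mathbb R^d\times\mathbb R^m$. A strategy is \emph{admissible} if it is adapted and square-integrable under $\mathbb P$. Nature acts through the measure
\[
\frac{d\mathbb P^{\gamma,\eta}}{d\mathbb P}
=\prod_{k=0}^{K-1}\exp\Big\{\gamma_k'w_k-\frac{\dt}2|\gamma_k|^2+\eta_k'\Psi_k^{-1}v_k-\frac12|\eta_k|^2_{\Psi_k^{-1}}\Big\}.
\]
Each factor has conditional mean one given $\cF_k$, so the martingale requirement in LR is automatic. The process $X$ stays the same and only its law changes. Under $\mathbb P^{\gamma,\eta}$, the variable $w_k^\gamma:=w_k-\gamma_k\dt$ is $N(0,\dt I_d)$ and independent of $\cF_k$, and
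\begin{equation}\label{eq:state}
X_{k+1}=f(X_k,\gamma_k)+\Lambda w_k^\gamma,
\qquad f(x,\gamma):=b\dt+\tilde Bx+\Lambda\gamma\dt .
\end{equation}
With $\kappa_k:=c-\frac12|\Xi|^2+\frac12\tr(\Psi_kS)$, the running cost of LR reads
\begin{equation}\label{eq:g}
\begin{split}
g_k(x,h,\gamma,\eta)={}&\tfrac12|h+\eta|_S^2-(h+\eta)'(a+Ax+\Sigma\gamma)\\
&+\Xi'\gamma+Cx+\kappa_k-\frac{1}{2\theta}|\gamma|^2-\frac1{2\theta\dt}|\eta|^2_{\Psi_k^{-1}} .
\end{split}
\end{equation}
The value function is given by $u_K=0$ and, with $w\sim N(0,\dt I_d)$,
\begin{equation}\label{eq:DP}
u_k(x)=\inf_h\sup_{\gamma,\eta}\Big\{\theta g_k(x,h,\gamma,\eta)\dt+\E\,u_{k+1}\big(f(x,\gamma)+\Lambda w\big)\Big\}.
\end{equation}
The game over strategies is
\[
u(T;\theta):=\inf_h\sup_{\gamma,\eta}\cJ(h,\gamma,\eta),\qquad
\cJ(h,\gamma,\eta):=\E^{\gamma,\eta}\Big[\theta\sum_{k=0}^{K-1}g_k(X_k,h_k,\gamma_k,\eta_k)\dt\Big],
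\]
where $T=K\dt$ and the strategies are admissible. Admissibility does not ensure integrability under $\mathbb P^{\gamma,\eta}$, so we set $\cJ=-\infty$ when the negative part of the sum is not integrable. LR identify $u(T;\theta)$ with $u_0(X_0)$ by invoking dynamic programming. We prove this equality in Corollary \ref{cor:verif}.

\section{Solution Via Two Completed Squares}

\subsection{Representation of the Hamiltonian}

We first record the formulas to be proved. Let
\[
U_k(x):=\tfrac12x'P_kx+x'p_k+r_k,\qquad P_K=0,\quad p_K=0,\quad r_K=0 .
\]
Given the coefficients at date $k+1$, put
\begin{align*}
\cN_{k+1}&:=I_d-\Lambda'P_{k+1}\Lambda\dt, &
M_{k+1}&:=\Lambda'P_{k+1}\tilde B-\theta\Sigma'S^{-1}A,\\
\cB_{k+1}&:=\cN_{k+1}+\theta\Sigma'S^{-1}\Sigma, &
\mu_{k+1}&:=\Lambda'(P_{k+1}b\dt+p_{k+1})-\theta\Sigma'S^{-1}a+\theta\Xi .
\end{align*}
We drop the index $k+1$ from these four symbols when no confusion can arise. The recursions are
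\begin{align}
P_k&=\tilde B'P_{k+1}\tilde B+\big[M'\cB^{-1}M-\theta A'S^{-1}A\big]\dt,\label{eq:P}\\
p_k&=\tilde B'(P_{k+1}b\dt+p_{k+1})+\big[M'\cB^{-1}\mu-\theta A'S^{-1}a+\theta C'\big]\dt,\label{eq:p}\\
r_k&=U_{k+1}(b\dt)+\big[\tfrac12\mu'\cB^{-1}\mu-\tfrac\theta2a'S^{-1}a+\theta\kappa_k+\tfrac12\tr(\Lambda'P_{k+1}\Lambda)\big]\dt,\label{eq:r}
\end{align}
and the candidate controls are
\begin{equation}\label{eq:controls}
\gamma_k^*(x)=\cB^{-1}(Mx+\mu),\qquad
h_k^*(x)=S^{-1}\big(a+Ax+\Sigma\gamma_k^*(x)\big),\qquad \eta_k^*=0 .
\end{equation}

\begin{remark}
Writing out $M$ and $\mu$ gives the formulas of Theorem 3.11 and Proposition 3.8 of LR, whose matrix $\mathcal A_{k+1}$ is $-\cN_{k+1}$. They write the two cross terms of $M'\cB^{-1}M$ as twice one of them. Under their convention that $P_k$ is replaced by its symmetric part, their recursion is exactly \eqref{eq:P}.
\end{remark}

Define the Hamiltonian
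\[
\cH_k(x,h,\gamma,\eta):=\theta g_k(x,h,\gamma,\eta)\dt+\E\,U_{k+1}\big(f(x,\gamma)+\Lambda w\big).
\]
It differs from the auxiliary function $F_k$ of LR by terms free of the controls, so the two have the same saddle points.

\begin{lemma}[Two squares]\label{lem:squares}
Let $\theta>0$ and let Assumption \ref{as:S} hold. Then \eqref{eq:P}--\eqref{eq:r} are well defined, and for every $k<K$ we have $P_k\le0$, $\cB_{k+1}\ge\cN_{k+1}\ge I_d$, and
\begin{equation}\label{eq:key}
\cH_k=U_k(x)+\frac{\theta\dt}2\big|h+\eta-S^{-1}(a+Ax+\Sigma\gamma)\big|_S^2
-\frac{\dt}2|\gamma-\gamma_k^*(x)|_{\cB}^2-\frac12|\eta|^2_{\Psi_k^{-1}} .
\end{equation}
\end{lemma}

\begin{proof}
We argue backward from $P_K=0$. If $P_{k+1}$ is symmetric and $P_{k+1}\le0$, then $\cB\ge\cN\ge I_d$, so step $k$ is well defined and $P_k$ is symmetric.

Complete the square in $h+\eta$ in the first line of \eqref{eq:g}, and use $\E\,U_{k+1}(z+\Lambda w)=U_{k+1}(z)+\frac{\dt}2\tr(\Lambda'P_{k+1}\Lambda)$. This writes $\cH_k$ as the second and fourth terms on the right of \eqref{eq:key} plus
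\begin{equation}\label{eq:G}
\begin{split}
G(x,\gamma):={}&U_{k+1}\big(f(x,\gamma)\big)-\frac{\theta\dt}2|a+Ax+\Sigma\gamma|^2_{S^{-1}}-\frac{\dt}2|\gamma|^2\\
&+\big[\theta(\Xi'\gamma+Cx+\kappa_k)+\tfrac12\tr(\Lambda'P_{k+1}\Lambda)\big]\dt .
\end{split}
\end{equation}
As a function of $\gamma$, the quadratic $G$ has gradient $(Mx+\mu)\dt$ at $0$ and Hessian $-\cB\dt$. Hence
\[
G(x,\gamma)=\Big\{G(x,0)+\frac{\dt}2|Mx+\mu|^2_{\cB^{-1}}\Big\}-\frac{\dt}2|\gamma-\gamma_k^*(x)|^2_{\cB}.
\]
The Hessian, gradient and value at $x=0$ of the expression in braces are, term by term, the right-hand sides of \eqref{eq:P}, \eqref{eq:p} and \eqref{eq:r}. That expression is therefore $U_k(x)$, which proves \eqref{eq:key}.

Every term of \eqref{eq:G} is jointly concave in $(x,\gamma)$, and $\gamma_k^*$ is affine. So $U_k(x)=G(x,\gamma_k^*(x))$ is concave, that is, $P_k\le0$.
\end{proof}

\subsection{Main Result}

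Besides Assumption \ref{as:S}, the theorem in LR assumes that $\cN_{k+1}>0$, which we have just proved, and that
\begin{equation}\label{eq:printed}
\Psi_k^{-1}>\theta S\dt
\end{equation}
for all $k<K$. The condition that the game actually requires at date $k$ is
\begin{equation}\label{eq:sharp}
\Psi_k^{-1}\ \ge\ \cD_k:=\theta\,\Sigma\big(I_d+\theta\cN_{k+1}^{-1}\big)\Sigma'\dt .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\theta>0$ and let Assumption \ref{as:S} hold.
\begin{enumerate}[(i)]
\item If \eqref{eq:sharp} holds for all $k<K$, then
\[
u_k(x)=\tfrac12x'P_kx+x'p_k+r_k,\qquad k=0,\dots,K,
\]
with coefficients \eqref{eq:P}--\eqref{eq:r}. The controls \eqref{eq:controls} form a saddle point: for all $k<K$ and all $x,h,\gamma,\eta$,
\begin{equation}\label{eq:saddle}
\cH_k(x,h_k^*(x),\gamma,\eta)\le U_k(x)\le\cH_k(x,h,\gamma_k^*(x),0).
\end{equation}
\item Otherwise, let $j$ be the last date at which \eqref{eq:sharp} fails. Then $u_k=U_k$ for $k>j$, and $u_k\equiv+\infty$ for $k\le j$.
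\item In either case, $U_k(x)=\max_{\gamma,\eta}\min_h\cH_k(x,h,\gamma,\eta)$, attained at \eqref{eq:controls}. If \eqref{eq:printed} holds at date $k$, then each control in \eqref{eq:controls} is the unique optimizer of $\cH_k$ when the other two are fixed at their values in \eqref{eq:controls}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e=h-h_k^*(x)$ and $y=\gamma-\gamma_k^*(x)$. The first square in \eqref{eq:key} is $|e+\eta-S^{-1}\Sigma y|_S^2$. Since $\cB=\cN+\theta\Sigma'S^{-1}\Sigma$, the difference $\cH_k-U_k(x)$ is the quadratic form
\begin{equation}\label{eq:rho}
\rho_k(e,y,\eta)=\frac{\theta\dt}2|e+\eta|_S^2-\theta\dt\,(e+\eta)'\Sigma y-\frac{\dt}2|y|_{\cN}^2-\frac12|\eta|^2_{\Psi_k^{-1}} .
\end{equation}
Its maximum in $y$, reached at $y=-\theta\cN^{-1}\Sigma'(e+\eta)$, is
\begin{equation}\label{eq:maxrho}
\max_y\rho_k(e,y,\eta)=\tfrac12|e+\eta|^2_{\cD_k}-\tfrac12|\eta|^2_{\Psi_k^{-1}} .
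\end{equation}

Suppose that $u_{k+1}=U_{k+1}$, as is the case for $k=K-1$. Then $u_k=\inf_h\sup_{\gamma,\eta}\cH_k$. If \eqref{eq:sharp} holds at date $k$, then $\rho_k(0,y,\eta)\le0\le\rho_k(e,0,0)$. This is \eqref{eq:saddle}, and it gives $u_k=U_k$. If \eqref{eq:sharp} fails, then $\cD_k-\Psi_k^{-1}$ has a positive eigenvalue, so \eqref{eq:maxrho} is unbounded above in $\eta$ for every $e$. Then $u_k\equiv+\infty$, and \eqref{eq:DP} carries this to all earlier dates. Backward induction proves (i) and (ii).

For (iii), minimizing \eqref{eq:key} in $h$ removes the first square, and the rest is largest at $(\gamma_k^*(x),0)$. By \eqref{eq:rho}, $\rho_k(e,0,0)$ is positive definite and $\rho_k(0,y,0)$ is negative definite. Under \eqref{eq:printed}, $\rho_k(0,0,\eta)$ is negative definite as well.
\end{proof}

It remains to pass from single dates to strategies. We write $h^*$ and $\gamma^*$ for the processes $h_k^*(X_k)$ and $\gamma_k^*(X_k)$. The treatment of negative parts below is the usual one for discrete-time local martingales \citep[see][]{JS98}.

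\begin{corollary}[Verification]\label{cor:verif}
Let $\theta>0$ and let Assumption \ref{as:S} hold. Then $(h^*,\gamma^*,0)$ is admissible and $u(T;\theta)=u_0(X_0)$. If \eqref{eq:sharp} holds for all $k<K$, then for all admissible $h,\gamma,\eta$,
\begin{equation}\label{eq:verif}
\cJ(h^*,\gamma,\eta)\le U_0(X_0)\le\cJ(h,\gamma^*,0).
\end{equation}
\end{corollary}

\begin{proof}
The feedbacks are affine and $X$ is Gaussian under $\mathbb P$, which gives admissibility. For an admissible triple, evaluate $g_k$ and $\rho_k$ along the path and set $Y_k:=\theta\sum_{i<k}g_i\dt+U_k(X_k)$. By \eqref{eq:state}, $Y_{k+1}$ is a polynomial in $w_k^\gamma$ with $\cF_k$-measurable coefficients, and
\[
\E^{\gamma,\eta}[Y_{k+1}\mid\cF_k]=Y_k+\rho_k .
\]

Let \eqref{eq:sharp} hold at all dates and take $h=h^*$, so that $\rho_k\le0$. We may assume that $Y_K^-$ is integrable, since otherwise $\cJ=-\infty$. As $Y_k^-\le\E^{\gamma,\eta}[Y_{k+1}^-\mid\cF_k]$, every $Y_k^-$ is integrable. We may therefore take expectations, and obtain $\E^{\gamma,\eta}Y_K\le Y_0$. This is the left inequality in \eqref{eq:verif}.

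Now let the $\Psi_k$ and $h$ be arbitrary, and let Nature's deviations $y_k=\gamma_k-\gamma_k^*(X_k)$ and $\eta_k$ be bounded. By \eqref{eq:state}, $X$ is square-integrable under $\mathbb P^{\gamma,\eta}$. Hence
\[
Y_{k+1}-Y_k-\rho_k=U_{k+1}(X_{k+1})-\E^{\gamma,\eta}[U_{k+1}(X_{k+1})\mid\cF_k]
\]
is integrable with mean zero. By \eqref{eq:key}, $\rho_k$ is bounded below, so $\cJ=U_0(X_0)+\sum_k\E^{\gamma,\eta}\rho_k$. Zero deviations give $\rho_k\ge0$ and the right inequality in \eqref{eq:verif}. Thus $u(T;\theta)=u_0(X_0)$ in case (i) of the theorem.

In case (ii), use \eqref{eq:maxrho} to pick vectors $(\hat y,\hat\eta)$ with $\rho_j(0,\hat y,\hat\eta)>0$. Given $h$, let Nature deviate only at date $j$, by $\pm t(\hat y,\hat\eta)$. Choose the $\cF_j$-measurable sign that makes the cross term with $e_j$ in $\rho_j$ nonnegative. Then $\cJ\ge U_0(X_0)+t^2\rho_j(0,\hat y,\hat\eta)$ for every $t$, so $u(T;\theta)=+\infty=u_0(X_0)$.
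\end{proof}

\section{Interpreting the Solution}

\subsection{Interpreting the Exploration Bound}

Since $\cN_{k+1}\ge I_d$ and $\cN_K=I_d$, we have
\[
\theta S\dt<\cD_k\le\theta(1+\theta)S\dt=\cD_{K-1}.
\]
So \eqref{eq:sharp} is strictly stronger than \eqref{eq:printed}. The difference comes from the term $-\theta\dt\,\eta'\Sigma y$ in \eqref{eq:rho}: Nature can bias the portfolio and then turn the market against that bias. This is the term overlooked when Proposition 3.7 of LR passes from separate to joint concavity.

The same inequalities give a test that needs no recursion. The condition
\[
\Psi_k^{-1}\ge\theta(1+\theta)\Sigma\Sigma'\dt\qquad\text{for all }k<K
\]
is sufficient for Theorem \ref{thm:main}(i). When $\Psi_k$ does not depend on $k$, it is also necessary.

\begin{example}\label{ex:counter}
Take $K=m=n=1$, $d=3$, $\theta=\dt=1$, $\Sigma=(1,0,0)$ and $\Psi_0=2/3$, and let $a,A,c,C,\Xi$ vanish. The hypotheses of LR hold, since $S=1$, $\cN_1=I_3$ and $\Psi_0^{-1}=3/2>1$. The recursions give $U_0=1/3$. However, at $\gamma=-(h+\eta)\Sigma'$,
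\[
g_0(x,h,\gamma,\eta)=(h+\eta)^2-\tfrac34\eta^2+\tfrac13 ,
\]
which is unbounded above in $\eta$ for every $h$. So $u_0\equiv+\infty$ and there is no saddle point.
\end{example}

\subsection{From the Game to the Risk-Sensitive Criterion}

The investor in LR minimizes $I(h):=\E\exp\{-\theta(\bar R_T^\pi-R_0)\}$, where the policy-averaged log excess return is
\[
\bar R_T^\pi-R_0=\sum_{k=0}^{K-1}\big[(\Sigma'h_k-\Xi)'w_k-g_k(X_k,h_k,0,0)\dt\big].
\]
The next result is not needed for Theorem \ref{thm:main}. It combines our identity with the Gaussian integral behind classical risk-sensitive control \citep{Jac73,Whi90}.

\begin{proposition}\label{prop:criterion}
Let $\theta>0$ and let Assumption \ref{as:S} hold. For arbitrary $\Psi_k>0$, the strategy $h^*$ minimizes $I$ over admissible strategies, and
\[
\ln I(h^*)=U_0(X_0)+\sum_{k=0}^{K-1}\ell_k,\qquad
\ell_k:=\tfrac12\big[\tr(\cN_{k+1}-I_d)-\ln\det\cN_{k+1}\big].
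\]
\end{proposition}

\begin{proof}
Fix $k,x,h$ and let
\[
\varphi(w):=\theta g_k(x,h,0,0)\dt-\theta(\Sigma'h-\Xi)'w+U_{k+1}\big(f(x,0)+\Lambda w\big).
\]
By the definition of $\cH_k$,
\[
\varphi(w)-\frac{|w|^2}{2\dt}=\cH_k(x,h,w/\dt,0)+\tfrac12\tr(\cN-I_d).
\]
By \eqref{eq:rho} and \eqref{eq:maxrho}, the first term on the right is quadratic in $w$, with Hessian $-\cN/\dt$ and maximum $U_k(x)+\frac12|h-h_k^*(x)|^2_{\cD_k}$. Exponentiating and integrating against $(2\pi\dt)^{-d/2}dw$ gives
\[
\E\,e^{\varphi(w)}=\exp\big\{U_k(x)+\tfrac12|h-h_k^*(x)|^2_{\cD_k}+\ell_k\big\}.
\]
Now condition successively on $\cF_{K-1},\dots,\cF_0$ in $I(h)$, which is allowed because the integrand is positive. We obtain $\ln I(h)\ge U_0(X_0)+\sum_k\ell_k$, with equality at $h^*$.
\end{proof}

Each $\ell_k$ is nonnegative, and it vanishes only if $\Lambda'P_{k+1}\Lambda=0$. From \eqref{eq:P}, $P_{K-1}=-\frac{\theta}{1+\theta}A'S^{-1}A\dt$, so $\sum_k\ell_k>0$ whenever $K\ge2$ and $A\Lambda\ne0$. Corollary 3.12 of LR omits this constant. It arises because the exponential tilt changes the covariance of $w_k$, while a piecewise-constant drift changes only its mean.

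\section{Conclusions}

We have derived the recursions and controls of Lleo and Runggaldier from the single identity \eqref{eq:key}. For $\theta>0$ and $\Sigma\Sigma'>0$, the recursions are always well defined and always give the sup--inf value at each date. They give the inf--sup value, with a saddle point, exactly when \eqref{eq:sharp} holds at every date. The optimal baseline portfolio for the policy-averaged criterion is the one that LR found, whatever the exploration covariance. The affine parametrization that they propose for policy-gradient methods therefore still contains the optimal policy.

\end{document}
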